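\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bR}{\mathbf{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\bf Sharp Conditions for Perfect Classification by Random Projection Ensembles of Quadratic Discriminants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when the random projection ensemble version of quadratic discriminant analysis (RPE-QDA) classifies Gaussian populations perfectly. Deb, Mukhopadhyay and Dutta proved that its misclassification probability tends to zero for an infinite ensemble, spiked covariance matrices, and a Kullback--Leibler divergence of the order of the dimension $p$. We prove a finite-sample bound for every ensemble size, for all covariance matrices with comparable traces and sufficient effective rank, and under a far weaker separation. In particular, their theorem already holds with one projection. For a bias-corrected version of the classifier and two classes, we obtain a necessary and sufficient condition for perfect classification, and the exact limiting error, in a regime that includes all well-conditioned problems with sample sizes $n_1\asymp n_2=o(p)$ and projection dimension $o(n_1)$. We also obtain the limiting error of the original classifier. It can attain the minimax separation rate in location problems, but it can be no better than guessing when only the eigenvectors differ, even at a divergence of order $p$.
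\end{abstract}

\section{Introduction}

A classifier uses labeled observations to assign a new $p$-dimensional observation to one of $J$ populations. For Gaussian populations the optimal rule is quadratic discriminant analysis (QDA). In applications such as gene expression studies, $p$ is far larger than the sample sizes, so the sample covariance matrices that QDA has to invert are singular.

One remedy is to assume sparsity \citep{LS15}. Another is to replace each covariance matrix by a summary such as its trace or its diagonal \citep{AY19,WQZ19}. A third is to project the data on many random subspaces of small dimension $d$, and to combine the classifiers fitted in them \citep{DK15,CS17}.

\citet{DMD25} took the third route. Their RPE-QDA classifier averages the QDA discriminant functions of $B$ independent Gaussian projections. Their main result (Theorem~3) states that its misclassification probability tends to zero if first $B\to\infty$, and then the dimension and the sample sizes diverge. It assumes that each covariance matrix is a low-rank perturbation of a multiple of the identity, that the Kullback--Leibler (KL) divergences are at least of order $p$, and that $d\to\infty$ with $d=O(\log p)$. This leaves open how many projections are needed, how small the separation may be, and when the method fails. The present paper answers these questions.

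\subsection{Our Contributions}

We show that RPE-QDA is governed by an explicit separation $\theta$, defined in \eqref{eq:Theta}, which can be much smaller than the KL divergence per coordinate. It has to be compared with the threshold
\[
\theta_*=\frac1{Bd}+\left\{\frac1n\left(\frac1B+\frac1{r_2}+\frac{d^2}{r_2^2}\right)\right\}^{1/2},
\]
where $n$ is the smallest class size and $r_2$ is an effective rank.

First, we bound the misclassification probability for finite $(B,d,n,p)$, both for a bias-corrected RPE-QDA (Theorem~\ref{thm:1}) and for the original classifier (Theorem~\ref{thm:3}(a)). No spiked structure, lower bound on the eigenvalues, or bound on the means is needed. Theorem~3 of \citet{DMD25} follows, with a rate and uniformly over all $B\ge1$ (Corollary~\ref{cor:1}).

Second, in the two-class regime (C3) below, the corrected classifier is perfect \emph{if and only if} $\theta/\theta_*\to\infty$. At the threshold we find its limiting error, including the constants (Theorem~\ref{thm:2}). The original classifier obeys the same formula after an explicit shift (Theorem~\ref{thm:3}(b),(c)).

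Third, we work out the consequences. In the spherical location problem the required KL divergence drops from order $p$ to the minimax order $\sqrt{p/n}$. For small scale differences, the original classifier can misclassify one class with probability tending to one while the corrected classifier is perfect. In an example proposed by \citet{DMD25} in support of the method, the error tends to $1/2$ in ultrahigh dimension.

\vskip5pt
\noindent{\it Related work.}
\citet{PK23} bound the Bayes error of QDA after one projection, with known parameters. \citet{CS17} study a vote over selected projections, and their bound is not explicit for QDA. Averages of projected \emph{linear} discriminants were studied by \citet{DK15}. \citet{NKDAA20} found the limiting error of the infinite linear ensemble, for a common covariance matrix and with $d$, $n$ and $p$ proportional. \citet{AY19} proved consistency and asymptotic normality for non-sparse quadratic rules without projections; we compare with their work in Section~\ref{sec:plug}. We know of no earlier necessary condition or limiting error formula for RPE-QDA.

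Two ingredients are borrowed. The bias correction is the classical unbiased estimator of a Gaussian log-density \citep{MM79,McL92}, applied in each subspace. Lemma~\ref{lm:drop} is a Gaussian form of the variance drop inequality \citep{H48,ABBN04,MB07}. That inequality does not by itself give the sharp threshold, for which we need the finer covariance bounds of Lemma~\ref{lm:two}.

\subsection{Notations}
\begin{enumerate}
\itemsep0em
\item $\|\cdot\|$ is the Euclidean or operator norm. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. The standard normal distribution function is $\Phi$.
\item Limits are taken as $p\to\infty$. All parameters may depend on $p$, except $J$, the prior probabilities and the constant $L$ in (C2). We write $a\lesssim b$ for $a=O(b)$, $a\asymp b$ for $a\lesssim b\lesssim a$, and $a\gg b$ for $a/b\to\infty$.
\item The positive constants $c$ and $C$ depend only on $L$, and may change from line to line.
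\item For a function $f$ of one projection, $\overline f=B^{-1}\sum_{b=1}^Bf(R_b)$. Also, $\bR=(R_1,\dots,R_B)$.
\end{enumerate}

\section{The Random Projection Approach for QDA}

Let $P_j=N_p(\mu_j,\Sigma_j)$, $j=1,\dots,J$, be distinct populations with positive definite covariance matrices and prior probabilities $\pi_j>0$. Independent samples of sizes $n_j$ give the sample means $\widehat\mu_j$ and the sample covariance matrices $\widehat\Sigma_j$, with divisor $m_j=n_j-1$. Put $n=\min_jn_j$. Let $R,R_1,\dots,R_B$ be $d\times p$ matrices with i.i.d.\ $N(0,1)$ entries. These matrices, the training samples and the test observation $Z$ are independent.

\subsection{RPE-QDA and Its Bias-corrected Version}

Write $S_j=R\Sigma_jR^\top$ and $\widehat S_j=R\widehat\Sigma_jR^\top$. The population score of class $j$ and the estimated Mahalanobis term are
\[
s_j=\log\det S_j+(Z-\mu_j)^\top R^\top S_j^{-1}R(Z-\mu_j),\qquad
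T_j=(Z-\widehat\mu_j)^\top R^\top\widehat S_j^{-1}R(Z-\widehat\mu_j).
\]
Let $\kappa_j=m_j/(m_j-d-1)$ and $\psi_j=\sum_{i=1}^d\E\log(\chi^2_{n_j-i}/m_j)$. If $m_jA$ has the Wishart law $W_d(m_j,I)$, then $\E A^{-1}=\kappa_jI$ and $\E\log\det A=\psi_j$. The plug-in and corrected scores are
\[
\widehat s_j=\log\det\widehat S_j+T_j-2\log n_j,\qquad
\widetilde s_j=\log\det\widehat S_j-\psi_j+\frac{T_j}{\kappa_j}-\frac d{n_j},
\]
and the corresponding discriminant functions are
\[
\widehat D_{k,l}=\tfrac12\,\overline{(\widehat s_l-\widehat s_k)},\qquad
\widetilde D_{k,l}=\tfrac12\,\overline{(\widetilde s_l-\widetilde s_k)}.
\]
The \emph{sample RPE-QDA} classifier of \citet{DMD25} chooses class $k$ if $\widehat D_{k,l}>0$ for all $l\ne k$. The \emph{corrected RPE-QDA} classifier uses $\widetilde D_{k,l}$ instead, at the same computational cost.

Let $\widehat\Delta_k$ and $\widetilde\Delta_k$ be the probabilities that these classifiers do not choose class $k$ when $Z\sim P_k$. They are taken over $Z$, the training samples and $\bR$. The misclassification probabilities are $\widehat\Delta=\sum_k\pi_k\widehat\Delta_k$ and $\widetilde\Delta=\sum_k\pi_k\widetilde\Delta_k$.

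\section{Theoretical Results}

\subsection{Setup and Assumptions}

Let $\tau_j=\tr\Sigma_j$, and define the effective ranks
\[
r_1=\min_j\frac{\tau_j}{\|\Sigma_j\|},\qquad r_2=\min_j\frac{\tau_j^2}{\tr\Sigma_j^2}.
\]
They satisfy $r_1\le r_2\le\min\{r_1^2,p\}$. For $k\ne l$, with $\tau=(\tau_k+\tau_l)/2$, define the separation
\begin{equation}\label{eq:Theta}
\Theta_{k,l}=\frac{\|\mu_k-\mu_l\|^2}{\tau}+\frac{(\tau_k-\tau_l)^2+(d+1)\|\Sigma_k-\Sigma_l\|_F^2}{2\tau^2},
\qquad\theta=\min\Big\{1,\min_{k\ne l}\Theta_{k,l}\Big\}.
\end{equation}
Finally, let
\[
\rho=\left\{\frac1n\left(\frac1B+\frac1{r_2}+\frac{d^2}{r_2^2}\right)\right\}^{1/2},\qquad\theta_*=\rho+\frac1{Bd}.
\]
The finite-sample bounds use the first two conditions below. The exact results use all three.
\begin{enumerate}
\itemsep0em
\item[(C1)] {\bf Projection dimension:} $\min\{n,r_1\}\ge2d+100$.
\item[(C2)] {\bf Comparable traces:} $\tau_k\le L\tau_l$ for all $k,l$.
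\item[(C3)] {\bf Asymptotic regime:} $J=2$, $n_1\asymp n_2$, $d=o(\min\{n,r_1\})$, $Bd\to\infty$ and $r_1\theta_*\to\infty$.
\end{enumerate}
The number 100 guarantees enough inverse moments and has not been optimized. The requirement $r_1\theta_*\to\infty$ holds if the condition numbers are bounded and $n=o(p)$. It also holds for arbitrary spectra if $nB=o(r_1^2)$.

For comparison, \citet{DMD25} assume the following.
\begin{enumerate}
\itemsep0em
\item[(A1)] $\|\mu_j\|^2=O(p)$.
\item[(A2)] For some $\alpha,\xi<1$, $\|\Sigma_j\|=O(p^\alpha)$, and all but $O(p^\xi)$ eigenvalues of $\Sigma_j$ equal the smallest one, a constant $\gamma_j>0$. The other eigenvalues have sum $o(p/\log p)$.
\item[(A3)] All pairwise KL divergences are $\gtrsim p$.
\item[(A4)] The ratios $n_k/n_l$ have positive finite limits, $d\to\infty$, $d=o(n)$ and $d=O(\log p)$.
\end{enumerate}

\subsection{Perfect Classification of Corrected RPE-QDA}

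\begin{theorem}\label{thm:1}
Under (C1) and (C2), for every $B\ge1$,
\[
\widetilde\Delta\le C(J-1)\left\{\frac1\theta\left(\frac1{Bd}+\frac1{r_1}\right)+\frac{\rho^2}{\theta^2}\right\}.
\]
In particular, $\widetilde\Delta\to0$ whenever $\theta\gg\theta_*+1/r_1$.
\end{theorem}

The sample sizes may be arbitrarily unbalanced here. Both $n$ and $d$ may stay fixed, since the bound tends to zero if $\theta\gtrsim1$ and $B,r_1\to\infty$.

\begin{remark}
No classifier can avoid the term $1/r_1$. Suppose that $\Sigma_1=\Sigma_2$, that $\pi_1=\pi_2$, and that $\mu_1-\mu_2$ is a leading eigenvector. Then the Bayes risk is $\Phi(-\sqrt{r_1\Theta_{1,2}}/2)$.
\end{remark}

The next theorem shows that the remaining term $\theta_*$ is the exact threshold for each sequence of problems satisfying (C3). For $J=2$, write $\Theta=\Theta_{1,2}$ and $t_{j,k}=\tr(\Sigma_j\Sigma_k)/\tau^2$, and define $v_k>0$ by
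\begin{equation}\label{eq:v}
v_k^2=\frac{\Theta}{Bd}+\sum_{j=1}^2\frac1{n_j}\left(\frac{d+3}{2Bd}+t_{j,k}+\frac{d^2t_{j,k}^2}{2}\right).
\end{equation}

\begin{theorem}\label{thm:2}
Under (C1)--(C3), the following statements hold.
\begin{enumerate}[(a)]
\item $\widetilde\Delta\to0$ if and only if $\Theta/\theta_*\to\infty$.
\item Let $\{k,l\}=\{1,2\}$. If $B\to\infty$ and $\tr\Sigma_k^2\gtrsim\tr\Sigma_l^2$, then
\[
\widetilde\Delta_k=\Phi\left(-\frac{\Theta}{2v_k}\right)+o(1).
\]
\end{enumerate}
\end{theorem}

Under (C3) we have $\theta_*\to0$, so the condition in (a) is the same as $\theta/\theta_*\to\infty$. In \eqref{eq:v}, the terms containing $B$ are the cost of a finite ensemble. The terms $t_{j,k}$ and $d^2t_{j,k}^2/2$ remain in an infinite ensemble. They come from estimating the means and the covariance matrices, respectively.

\subsection{Perfect Classification of Sample RPE-QDA}\label{sec:plug}

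The original discriminant function is close to a deterministic shift of the corrected one. Define
\begin{gather*}
\nu_j=\kappa_j-1+\frac{\kappa_j}{n_j}+\frac{\psi_j-2\log n_j}{d},\qquad
\beta_{k,l}=\nu_l-\nu_k+(\kappa_l-1)\frac{\tau_k-\tau_l}{\tau_l},\\
\eta=\frac dn\left(\frac1{\sqrt{Bd}}+\frac1{\sqrt{r_2}}+\frac d{r_2}\right).
\end{gather*}
The shift $\beta_{k,l}$ vanishes if $n_k=n_l$ and $\tau_k=\tau_l$. Also, $\eta=o(\rho)$ whenever $d^2=o(n)$.

\begin{theorem}\label{thm:3}
Assume (C1) and (C2).
\begin{enumerate}[(a)]
\item There are constants $c$ and $C$ such that, if $\beta_{k,l}\ge-c\theta$ for all $k\ne l$, then for every $B\ge1$,
\[
\widehat\Delta\le C(J-1)\,\frac{\theta_*+1/r_1+\eta}{\theta}.
\]
\end{enumerate}
Assume further that (C3) holds, $\Theta\to0$ and $\eta=o(\rho)$. Let $\{k,l\}=\{1,2\}$.
\begin{enumerate}[(a)]
\setcounter{enumi}{1}
\item Suppose that $\Theta\gg\theta_*$. Then $\widehat\Delta_k\to0$ if $\liminf\beta_{k,l}/\Theta>-1$, and $\widehat\Delta_k\to1$ if $\limsup\beta_{k,l}/\Theta<-1$.
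\item Suppose that $\Theta\lesssim\theta_*$, $B\to\infty$ and $\tr\Sigma_k^2\gtrsim\tr\Sigma_l^2$. Then
\[
\widehat\Delta_k=\Phi\left(-\frac{\Theta+\beta_{k,l}}{2v_k}\right)+o(1).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:1}
If (C1) and (C2) hold and $\max_jn_j\lesssim n$, then
\[
\sup_{B\ge1}\widehat\Delta\lesssim\frac1\theta\left(\frac1d+\frac dn\right).
\]
Assumptions (A2)--(A4) imply these conditions for large $p$, together with $\theta\gtrsim1$. Hence they imply $\sup_{B\ge1}\widehat\Delta\to0$.
\end{corollary}

The following examples treat the three terms of \eqref{eq:Theta} in turn. In all of them $J=2$, $\pi_1=\pi_2$, $n_1=n_2=n=o(p)$, $d=o(n)$ and $B\to\infty$.

\begin{example}[Location]
Let $\Sigma_1=\Sigma_2=I_p$. By Theorem~\ref{thm:2}, $\widetilde\Delta\to0$ if and only if
\[
\|\mu_1-\mu_2\|^2\gg\sqrt{\frac pn}+\frac d{\sqrt n}+\frac p{\sqrt{nB}}+\frac p{Bd}.
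\]
If $d^2=o(n)$, the same is true of $\widehat\Delta$, by Theorem~\ref{thm:3}(a),(c). The right side is of order $\sqrt{p/n}$ exactly when $B\gtrsim p$ and $d\lesssim\sqrt p$.

A standard Bayesian argument shows that this order is minimax. Fix $M>0$, and draw $\mu_1=-\mu_2$ from $N_p(0,M(np)^{-1/2}I_p)$. Then $\|\mu_1-\mu_2\|^2=\{4M+o_P(1)\}\sqrt{p/n}$, and the posterior mean $\mu^*$ of $\mu_1$ satisfies $\E\|\mu^*\|^2\le2M^2$. The predictive laws of the two classes are $N_p(\pm\mu^*,sI_p)$ for some $s\ge1$. Thus every classifier has average error at least $\E\Phi(-\|\mu^*\|)\ge\Phi(-\sqrt2M)$.
\end{example}

\begin{example}[Scale]
Let $\mu_1=\mu_2$, $\Sigma_1=I_p$ and $\Sigma_2=(1+\varepsilon)I_p$ with $\varepsilon\downarrow0$. Take $B\ge p$ and $d^2=o(n)$. Then $\Theta=\{1+o(1)\}\varepsilon^2/2$, so $\widetilde\Delta\to0$ if and only if $\varepsilon\gg(np)^{-1/4}$. Suppose that this holds. Since $\beta_{1,2}=-\{1+o(1)\}(d+1)\varepsilon/n$ and $\beta_{2,1}>0$, Theorem~\ref{thm:3}(b) gives
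\[
\widehat\Delta\to0\ \text{ if }\ \liminf\frac{n\varepsilon}{d+1}>2,\qquad
\widehat\Delta_1\to1\ \text{ if }\ \limsup\frac{n\varepsilon}{d+1}<2.
\]
Thus the corrected classifier resolves ever smaller differences as $p$ grows, whereas the original one stops at $\varepsilon=2(d+1)/n$.
\end{example}

\begin{example}[Orientation]\label{ex:3}
Let $p$ be even and $\mu_1=\mu_2$. Let $\Sigma_1=\mathrm{Diag}(\Sigma_0,I_{p/2})$ and $\Sigma_2=\mathrm{Diag}(I_{p/2},\Sigma_0)$, where $\Sigma_0$ has eigenvalues $p^\alpha,2,\dots,2$. Take $0\le\alpha<1/2$ and $n=o(p^{1-2\alpha})$. Then $r_1\asymp p^{1-\alpha}$, $r_2\asymp p$, and (C3) holds. The KL divergences are of order $p$, but $\Theta\asymp d/p$. Hence
\[
\widetilde\Delta\to0\quad\text{if and only if}\quad nd^2\gg p\ \text{ and }\ Bnd^2\gg p^2.
\]
Some choice of $B$ and of $d=o(n)$ achieves this if and only if $n\gg p^{1/3}$.

If $nd^2=o(p)$ and $d^2=o(n)$, Theorem~\ref{thm:3}(c) gives $\widehat\Delta\to1/2$, however fast $B$ grows. These are the populations of Example~3 in \citet{DMD25}, where they are listed as satisfying (A1)--(A3). There is no conflict with the theorem of that paper: about half of the eigenvalues differ from the smallest one, so (A2) does not hold.
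\end{example}

\noindent{\bf A comparison with existing literature.}
The proof of Corollary~\ref{cor:1} shows that (A2) and (A3) force either the squared distance between the means or the difference of the traces to be at least of order $p$. The theorem of \citet{DMD25} therefore concerns only populations that these two summaries already separate.

The sufficient conditions of \citet{AY19}, who also allow non-Gaussian data, correspond to the terms $(nr_2)^{-1/2}$ and $1/r_1$ in Theorem~\ref{thm:1}. Their rules based on the identity, the trace or the diagonal have no counterpart of the full Frobenius term in \eqref{eq:Theta}. For instance, the orthogonal map $(z_1,z_2)\mapsto(z_1+z_2,z_1-z_2)/\sqrt2$ gives the populations of Example~\ref{ex:3} the same means, spectra and diagonals. It does not change the error of RPE-QDA, so the example says exactly when corrected RPE-QDA separates such populations.

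\section{Discussion}

Under a strong separation, one projection is enough for RPE-QDA. Under a weak separation, the ensemble size and the projection dimension have different roles. Increasing $B$ reduces noise, while increasing $d$ strengthens the signal carried by the eigenvectors. The bias correction is needed for small scale differences.

Several questions remain open. Our proofs use Gaussian populations and Gaussian projections. The finite-sample bounds rest on second moments, so they locate the threshold without giving the rate of decay beyond it. The necessary condition requires $r_1\theta_*\to\infty$, which can fail when both the spikes and the ensemble are very large. Finally, Theorem~\ref{thm:3}(b) does not cover the boundary case $\beta_{k,l}/\Theta\to-1$.

\section{Appendix}

Throughout, (C1) and (C2) hold. We fix $k\ne l$, let $Z\sim P_k$, and let $j\in\{k,l\}$. Write $\Theta=\Theta_{k,l}$, $\tau=(\tau_k+\tau_l)/2$, $\delta=\mu_k-\mu_l$ and $\Xi=\Sigma_k-\Sigma_l$, and put
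\[
\omega=\frac{d^2}{r_2},\qquad\Lambda=\frac{d^2}B+\omega+\omega^2=nd^2\rho^2,\qquad
V=\left(\frac1B+\frac d{r_1}\right)d\Theta(1+\Theta).
\]
Let $D=(s_l-s_k)/2$, $K=\E D$ and $N_j=\widetilde s_j-s_j$. Then $K$ is the expected KL divergence between the projected populations, and
\begin{equation}\label{eq:dec}
\widetilde D_{k,l}=\overline D+\tfrac12\big(\overline{N_l}-\overline{N_k}\big).
\end{equation}

\subsection{Proof of the Theorems}

The lemmas stated here are proved in Section~\ref{sec:lem}. The first two use (C1) only through $r_1\ge2d+100$. They can therefore be applied to several projections stacked into one matrix, provided that this inequality holds for the total number of rows.

\begin{lemma}\label{lm:pop}
We have $cd\Theta\le K\le Cd\Theta$ and $\Var D\le Cd\Theta(1+\Theta)$. If $d\Theta\le1$, then $\E D^4\le C(d\Theta)^2$. If $\Theta\to0$ and $d/r_1\to0$, then both $2K$ and $\Var D$ equal $\{1+o(1)\}d\Theta$.
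\end{lemma}

\begin{lemma}\label{lm:drop}
Let $\mathcal X$ consist of $Z$ and the training samples of classes $k$ and $l$. Let $f$ be a square integrable function of $R$ and of the images of these observations under $R$. Then
\[
\Var\E(f\mid\mathcal X)\le C\frac d{r_1}\Var f,\qquad
\Var\overline f\le C\left(\frac1B+\frac d{r_1}\right)\Var f.
\]
\end{lemma}

\begin{lemma}\label{lm:noise}
We have $\E N_j=0$. The leading term $N_j^0$ of $N_j$, defined in \eqref{eq:N} below, satisfies
\[
\E\big(\overline{N_j^0}\big)^2\le Cd^2\rho^2,\qquad
\E\big(\overline{N_j}-\overline{N_j^0}\big)^2\le C\frac dn\,(d^2\rho^2+V).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Lemmas~\ref{lm:pop} and~\ref{lm:drop} give $\Var\overline D\le CV$. By \eqref{eq:dec} and Lemma~\ref{lm:noise},
\begin{equation}\label{eq:mv}
\E\widetilde D_{k,l}=K\ge cd\Theta,\qquad\Var\widetilde D_{k,l}\le C(V+d^2\rho^2).
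\end{equation}
Chebyshev's inequality yields
\[
\Prob(\widetilde D_{k,l}\le0)\le C\left\{\frac{1+\Theta}{\Theta}\left(\frac1{Bd}+\frac1{r_1}\right)+\frac{\rho^2}{\Theta^2}\right\}.
\]
Now use $\Theta\ge\theta$ and $(1+\Theta)/\Theta\le2/\theta$, sum over $l\ne k$, and average over $k$.
\end{proof}

For the next result, put $\sigma^2=d^2v_k^2-d\Theta/B$. Always $\sigma^2\le Cd^2\rho^2$. If $n_1\asymp n_2$ and $\tr\Sigma_k^2\gtrsim\tr\Sigma_l^2$, then $t_{k,k}\asymp1/r_2$, and so $\sigma^2\asymp d^2\rho^2=\Lambda/n$.

\begin{lemma}\label{lm:clt}
Assume (C3), $\Theta\to0$ and $\tr\Sigma_k^2\gtrsim\tr\Sigma_l^2$. For every bounded real sequence $u$,
\[
\E\left[\exp\left\{\frac{iu}{2\sigma}\big(\overline{N_l^0}-\overline{N_k^0}\big)\right\}\,\Big|\,Z,\bR\right]=e^{-u^2/2}+o_P(1).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
We pass to subsequences as needed. If $\Theta\gg\theta_*$, then $\widetilde\Delta\to0$ by Theorem~\ref{thm:1}, because $1/r_1=o(\theta_*)$. In this case $\Theta/v_k\to\infty$, so (b) holds as well.

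It remains to treat $\Theta\lesssim\theta_*$, which implies $\Theta\to0$. For part (a), take $k$ to be the class with the larger $\tr\Sigma_k^2$. In both parts we then have $v_k^2\asymp\Theta/(Bd)+\rho^2$. Considering the cases $\rho\le1/(Bd)$ and $\rho>1/(Bd)$ separately gives $\Theta\theta_*\lesssim v_k^2$. Therefore
\begin{equation}\label{eq:small}
\Theta\lesssim v_k,\qquad\Theta/r_1=o(v_k^2),\qquad V\lesssim d^2v_k^2.
\end{equation}
We distinguish three cases.

\emph{Case 1: $\Theta/(Bd)=o(v_k^2)$.} By \eqref{eq:small}, $\Var\overline D\le CV=o(d^2v_k^2)$.

\emph{Case 2: $\Theta/(Bd)\asymp v_k^2$ and $B\to\infty$.} By \eqref{eq:small}, $d\Theta\lesssim1/B\to0$. Apply Lemma~\ref{lm:drop} to $D$ and to $D^2$, and use Lemma~\ref{lm:pop}. This gives
\[
\E(D\mid Z)=K+O_P\big(d\sqrt{\Theta/r_1}\big)=K+o_P(dv_k),\qquad\E(D^2\mid Z)=\{1+o_P(1)\}d\Theta.
\]
It follows that $\Var(D\mid Z)=\{1+o_P(1)\}d\Theta$. Also, $\E(D^4\mid Z)=O_P(d^2\Theta^2)$. Given $Z$, the summands of $\overline D$ are i.i.d. Lyapunov's theorem thus shows that $(\overline D-K)/\sqrt{d\Theta/B}$ converges in law to $N(0,1)$.

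In both of these cases, for every real $u$,
\[
\E\exp\left\{\frac{iu(\overline D-K)}{dv_k}\right\}=\exp\left(-\frac{u^2\Theta}{2Bdv_k^2}\right)+o(1).
\]
The variable $\overline D$ is a function of $(Z,\bR)$, so we may combine this with Lemma~\ref{lm:clt}, applied at $u\sigma/(dv_k)$. The remainders in Lemma~\ref{lm:noise} are $o_P(dv_k)$, and $K=d\Theta/2+o(dv_k)$, both by \eqref{eq:small}. We conclude from \eqref{eq:dec} that
\begin{equation}\label{eq:clt}
\frac{\widetilde D_{k,l}/d-\Theta/2}{v_k}\ \text{ converges in law to }N(0,1).
\end{equation}
This proves (b). Since $\Theta\lesssim v_k$, it also shows that $\widetilde\Delta$ stays away from zero in these cases.

\emph{Case 3: $\Theta/(Bd)\asymp v_k^2$ and $B$ is bounded.} This case arises only in (a), and \eqref{eq:small} gives $d\Theta=O(1)$. The classifier uses $Z$ only through $(R_1Z,\dots,R_BZ)$. Let $\mathcal K$ be the KL divergence, given $\bR$, between the laws of this vector under $P_k$ and $P_l$. Lemma~\ref{lm:pop} with $Bd$ rows gives $\E\mathcal K\le CB^2d\Theta=O(1)$. The two error probabilities of any test between these laws have sum at least $e^{-\mathcal K}/2$ \citep[Lemma~2.6]{T09}. Conditioning on the training samples and $\bR$, and using Jensen's inequality, we obtain $\widetilde\Delta_1+\widetilde\Delta_2\ge e^{-\E\mathcal K}/2$. This stays away from zero.
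\end{proof}

Let $a_j=S_j^{-1/2}R(\mu_k-\mu_j)$, so that $a_k=0$.

\begin{lemma}\label{lm:T}
We have $\E\|a_l\|^2\le Cd\Theta$, and
\[
\frac{\overline{T_j}}{\kappa_j}=\frac{d\tau_k}{\tau_j}+\frac d{n_j}+\overline{\|a_j\|^2}+\mathcal E_j,
\qquad\text{where}\quad\E\mathcal E_j^2\le Cn^2\{\eta^2+\eta\Theta(1+\Theta)\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
We have $\widehat s_j-\widetilde s_j=(\kappa_j-1)T_j/\kappa_j+\psi_j+d/n_j-2\log n_j$ and $0<\kappa_j-1\le Cd/n$. Lemma~\ref{lm:T} therefore gives
\begin{equation}\label{eq:shift}
\frac2d\widehat D_{k,l}=\frac2d\widetilde D_{k,l}+\beta_{k,l}+\frac{\kappa_l-1}{d}\,\overline{\|a_l\|^2}+\mathcal E,
\qquad\E\mathcal E^2\le C\{\eta^2+\eta\Theta(1+\Theta)\}.
\end{equation}

\noindent{\bf Part (a).} The third term on the right of \eqref{eq:shift} is nonnegative. For a sufficiently small $c$, the hypothesis gives $\beta_{k,l}\ge-K/d$. By \eqref{eq:mv} and Markov's inequality,
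\[
\Prob(\widehat D_{k,l}\le0)\le\Prob\left\{\Big|\frac2d(\widetilde D_{k,l}-K)+\mathcal E\Big|\ge\frac Kd\right\}
\le C\left\{\frac1\theta\Big(\frac1{Bd}+\frac1{r_1}+\eta\Big)+\frac{\rho^2+\eta^2}{\theta^2}\right\}.
\]
The claim follows from $\min\{1,t^2\}\le t$ for $t\ge0$ and a union bound.

\noindent{\bf Parts (b) and (c).} The last two terms of \eqref{eq:shift} are now $o_P(\Theta+\rho)$. In (b), \eqref{eq:mv} and Lemma~\ref{lm:pop} give $2\widehat D_{k,l}/d=\Theta+\beta_{k,l}+o_P(\Theta)$, which proves the claim. In (c), $\Theta+\rho\lesssim v_k$, and the claim follows from \eqref{eq:clt}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:1}]
Taking expectations in $d-\tr A^{-1}\le\log\det A\le\tr A-d$ gives $|\psi_j|\le d(\kappa_j-1)$. Hence $|\beta_{k,l}|\lesssim1/d+d/n$. Also, $\rho\le\sqrt{3/n}\le1/d+d/n$, $1/r_1\le1/d$ and $\eta\le3d/n$. The bound follows from Theorem~\ref{thm:3}(a) when its hypothesis holds, and is trivial otherwise.

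Under (A2) and (A4), $\tau_j=p\gamma_j+o(p)$ and $r_1\gtrsim p^{1-\alpha}\gg d$. Thus (C1) and (C2) hold for large $p$. If $\gamma_k\ne\gamma_l$, the trace term in \eqref{eq:Theta} gives $\Theta\gtrsim1$. Suppose that $\gamma_k=\gamma_l=\gamma$. Then $\|\Sigma_l^{-1}\|=1/\gamma$, $\det\Sigma_l\le(\tau_l/p)^p$ and $\det\Sigma_k\ge\gamma^p$. Hence twice the KL divergence of $P_k$ from $P_l$ is at most
\[
\frac{\tau_k+\|\delta\|^2}{\gamma}-p+p\log\frac{\tau_l}{p\gamma}=\frac{\|\delta\|^2}{\gamma}+o(p).
\]
So (A3) forces $\|\delta\|^2\gtrsim p$, and again $\Theta\gtrsim1$.
\end{proof}

\subsection{Proof of the Lemmas}\label{sec:lem}

We use Hermite expansions, and the fact that all $L^q$ norms, $1\le q<\infty$, of a Gaussian polynomial of bounded degree are equivalent with dimension-free constants \citep{J97}. We also use the Poincar\'e inequality $\Var f\le\E\|\nabla f\|^2$ for a standard Gaussian argument. It applies to the functions below because they are smooth outside an algebraic set of codimension at least two, and they and their gradients are square integrable.

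Let $\zeta\ge1$ be the maximum of $\|S_j\|/\tau$ and $\tau\|S_j^{-1}\|$ over $j\in\{k,l\}$ and over the one or two projections under consideration.

\begin{lemma}\label{lm:mom}
If $mA\sim W_d(m,I)$ with $m\ge2d+99$, then $\E\|A^{-1}\|^{48}\le C$ and $\E\|A-I\|^{48}\le C(d/m)^{24}$. The same bounds hold for $A=S_j/\tau_j$ with $m=\lfloor r_1\rfloor$. Consequently $\E\zeta^{48}\le C$, and $\zeta\to1$ in probability if $\Theta\to0$ and $d/r_1\to0$.
\end{lemma}

\begin{proof}
Write $A=GG^\top/m$ with $G$ standard Gaussian. With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ lie within $\sqrt d+t$ of $\sqrt m$ \citep[Theorem~II.13]{DS01}. For $t\ge1$, the reciprocal of the smallest one exceeds $et\sqrt m/(m-d+1)$ with probability at most $t^{-(m-d+1)}$ \citep[Proposition~10.4]{HMT11}. Integrating these tails proves the first assertion. For $d=1$, one may use chi-square moments directly.

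Next, $S_j/\tau_j$ has the law of $\sum_{i=1}^pw_ig_ig_i^\top$, where the $g_i$ are i.i.d.\ $N_d(0,I)$, $0\le w_i\le1/m$ and $\sum_iw_i=1$. Both $\|A^{-1}\|^{48}$ and $\|A-I\|^{48}$ are convex in $w$. Each extreme point of this set of weights has exactly $m$ entries equal to $1/m$, and so gives a Wishart matrix. The second assertion follows by Jensen's inequality. Finally, $1/2\le\tau/\tau_j\le L$, and $\tau/\tau_j\to1$ if $\Theta\to0$.
\end{proof}

We use the following consequence repeatedly. If $P\ge0$ is a polynomial of bounded degree in the entries of the projections, then by the Cauchy--Schwarz inequality
\begin{equation}\label{eq:rule}
\|\zeta^{12}P\|_{L^2}\le C\,\E P,\qquad
\|(\zeta^6-1)P\|_{L^2}=o(\E P)\ \text{ if }\zeta\to1\text{ in probability}.
\end{equation}
For a symmetric matrix $M$, direct computation gives
\begin{equation}\label{eq:wick}
\E\|RMR^\top\|_F^2=d(\tr M)^2+d(d+1)\|M\|_F^2,\qquad\E\|R_1MR_2^\top\|_F^2=d^2\|M\|_F^2.
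\end{equation}

\begin{proof}[Proof of Lemma~\ref{lm:pop}]
Let $\Gamma=S_l^{-1/2}S_kS_l^{-1/2}$ and $K_R=\E(D\mid R)$. Then
\[
2K_R=\tr\Gamma-d-\log\det\Gamma+\|a_l\|^2,\qquad
\Var(D\mid R)=\tfrac12\|\Gamma-I\|_F^2+a_l^\top\Gamma a_l.
\]
Put $Y=\|R\delta\|^2/\tau+\|R\Xi R^\top\|_F^2/(2\tau^2)$, so that $\E Y=d\Theta$ by \eqref{eq:wick}. The eigenvalues of $\Gamma$ lie in $[\zeta^{-2},\zeta^2]$. On this interval, the ratio of $t-1-\log t$ to $(t-1)^2/2$ lies in $[\zeta^{-4},\zeta^4]$. Since $\Gamma-I=S_l^{-1/2}R\Xi R^\top S_l^{-1/2}$, both $2K_R$ and $\Var(D\mid R)$ lie between $\zeta^{-6}Y$ and $\zeta^6Y$.

By \eqref{eq:rule}, their means are at most $Cd\Theta$, and they equal $\{1+o(1)\}d\Theta$ in the stated limit. The lower bound on $K$ follows from $(\E Y)^2\le\E(\zeta^{-6}Y)\,\E(\zeta^6Y)$. The fourth moment bound follows from \eqref{eq:rule} and
\[
\E(D^4\mid R)\le C\{\E(D^2\mid R)\}^2\le C\{\zeta^{12}(Y+Y^2)\}^2.
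\]

It remains to bound $\Var K_R$. Its gradient with respect to $R$ is
\[
(S_l^{-1}-S_k^{-1})R\Sigma_k-S_l^{-1}R(\Xi+\delta\delta^\top)R^\top S_l^{-1}R\Sigma_l+S_l^{-1}R\delta\delta^\top.
\]
We have $S_l^{-1}-S_k^{-1}=S_l^{-1}R\Xi R^\top S_k^{-1}$ and $\|R\Sigma_j\|^2\le\|\Sigma_j\|\|S_j\|\le2\zeta\tau^2/r_1$. Hence the squared Frobenius norm of the gradient is at most $C\zeta^5\{(Y+Y^2)/r_1+Y\Theta\}$. Since $d\le r_1$, the Poincar\'e inequality gives $\Var K_R\le Cd\Theta(1/r_1+\Theta)$. Both statements on $\Var D=\E\Var(D\mid R)+\Var K_R$ follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:drop}]
The matrix $U_j=\Sigma_j^{1/2}R^\top S_j^{-1/2}$ has orthonormal columns. For a unit vector $u$,
\[
\E\|U_j^\top u\|^2\le\tau^{-1}\E\big(\zeta\|R\Sigma_j^{1/2}u\|^2\big)\le Cd/r_1.
\]
Center and whiten each observation in $\mathcal X$, and stack the results into a standard Gaussian vector $\xi$. Given $R$, $f$ is a function of $\Pi\xi$, where $\Pi$ is a block diagonal orthogonal projection with blocks $U_jU_j^\top$. By the last display, $\|\E\Pi\|\le Cd/r_1$.

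Let $f_t$ be the tensor of Hermite coefficients of degree $t\ge1$ of $f$ as a function of $\xi$, given $R$. It is fixed by $\Pi^{\otimes t}$, and hence by $\Pi\otimes I$, where $\Pi$ acts on the first index only. For every deterministic unit tensor $u$,
\[
\langle u,\E f_t\rangle^2=\{\E\langle(\Pi\otimes I)u,f_t\rangle\}^2\le\|\E\Pi\|\;\E\|f_t\|_F^2.
\]
Thus $\|\E f_t\|_F^2\le\|\E\Pi\|\,\E\|f_t\|_F^2$. Summing over $t$ by Parseval's identity gives $\Var\E(f\mid\mathcal X)\le\|\E\Pi\|\,\E\Var(f\mid R)$, which proves the first inequality. The second follows from $\Var\overline f=B^{-1}\E\Var(f\mid\mathcal X)+\Var\E(f\mid\mathcal X)$.
\end{proof}

From now on we fix $j$, and drop it from $U_j$, $a_j$, $m_j$, $\kappa_j$ and $\psi_j$. Write
\[
\widehat\mu_j=\mu_j+n_j^{-1/2}\Sigma_j^{1/2}g,\qquad\widehat\Sigma_j=\Sigma_j^{1/2}W\Sigma_j^{1/2},\qquad W=GG^\top/m,
\]
where $g\in\mathbb R^p$ and $G\in\mathbb R^{p\times m}$ are independent and standard Gaussian. Then $A=U^\top WU$ equals $S_j^{-1/2}\widehat S_jS_j^{-1/2}$, and $mA\sim W_d(m,I)$ given $R$. The following functions of $A$ have mean zero:
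\[
F=\kappa^{-1}A^{-1}-I,\qquad H_0=I-A,\qquad H_1=F-H_0,\qquad\phi=\log\det A-\psi+\tr F.
\]

\begin{lemma}\label{lm:two}
Let $U_1$ and $U_2$ be fixed $p\times d$ matrices with orthonormal columns. Put $A_b=U_b^\top WU_b$, $Q=U_1^\top U_2$, $\epsilon_0=1/n$ and $\epsilon_1=d/n^2$. The following hold for $t\in\{0,1\}$ and all fixed $d\times d$ matrices $M$ and $X$.
\begin{enumerate}[(a)]
\itemsep0em
\item $\Var\tr(H_tM)\le C\epsilon_t\|M\|_F^2$, $\Var\phi\le Cd^2/n^2$ and $\Var\log\det A\le Cd/n$.
\item $\Cov\{f(A_1),f(A_2)\}\le\|Q\|_F^2\Var f$ for $f=\tr F$ and for $f=\log\det A$.
\item $\E\{\phi(A_1)\phi(A_2)\}\le C\epsilon_1\|Q\|_F^4$.
\item $|\E\tr\{H_t(A_1)XH_t(A_2)X^\top\}|\le C\epsilon_t\|Q\|_F^2\|X\|_F^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $f(A)$ has symmetric gradient $f'$, the Poincar\'e inequality in $U^\top G$ gives $\Var f\le4m^{-1}\E(\|A\|\|f'\|_F^2)$. We may take $M$ symmetric. The gradients of $\tr(H_0M)$, $\tr(H_1M)$, $\phi$ and $\log\det A$ are
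\[
-M,\qquad A^{-1}(AMA-\kappa^{-1}M)A^{-1},\qquad A^{-2}(A-\kappa^{-1}I),\qquad A^{-1}.
\]
Now use $\|AMA-M\|_F\le(1+\|A\|)\|A-I\|\|M\|_F$, the identity $1-\kappa^{-1}=(d+1)/m$, and Lemma~\ref{lm:mom}.

For the other parts, replace $U_b$ by $U_bO_b$ and $X$ by $O_1^\top XO_2$, with $O_1$ and $O_2$ orthogonal. This changes none of the quantities involved, so we may assume that $Q=\mathrm{Diag}(q_1,\dots,q_d)$ with $0\le q_i\le1$. Corresponding entries in row $i$ of $U_1^\top G$ and $U_2^\top G$ then have correlation $q_i$, and distinct pairs of entries are independent. In terms of orthonormal Hermite coefficients,
\begin{equation}\label{eq:mehler}
\E\{f(A_1)h(A_2)\}=\sum_\alpha f_\alpha h_\alpha\prod_{i=1}^dq_i^{|\alpha_i|},
\end{equation}
where $|\alpha_i|$ is the degree of the multi-index $\alpha$ in row $i$. Let $|\alpha|=\sum_i|\alpha_i|$.

(b) Every function of $A$ is even in $U^\top G$, so its nonconstant terms have $|\alpha|\ge2$. For these terms, the product in \eqref{eq:mehler} is at most $\|Q\|^2\le\|Q\|_F^2$.

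(c) The function $\phi$ is invariant under signed permutations of the rows and of the columns of $U^\top G$. Hence all its row degrees are even, and its component of degree two is a multiple of $\|U^\top G\|_F^2-dm$. This multiple is zero, because differentiating the Gaussian density with respect to its variance gives
\[
\tfrac12\E\{\phi(A)(\|U^\top G\|_F^2-dm)\}=\frac{\partial}{\partial s}\E\phi(sA)\Big|_{s=1}
=\frac{\partial}{\partial s}\Big(d\log s+\frac ds-d\Big)\Big|_{s=1}=0.
\]
So $\phi_\alpha\ne0$ implies $|\alpha|\ge4$. The product in \eqref{eq:mehler} is then at most $\|Q\|^2q_i^2$ for every $i$ with $|\alpha_i|>0$, and hence at most $\|Q\|^2\sum_iq_i^2|\alpha_i|/|\alpha|$. By symmetry of the rows, $\sum_\alpha\phi_\alpha^2|\alpha_i|/|\alpha|=d^{-1}\Var\phi$ for each $i$. Thus \eqref{eq:mehler} is at most $\|Q\|^2\|Q\|_F^2\,d^{-1}\Var\phi$, and (a) applies.

(d) Write $H=H_t$. Changing the signs of rows shows that, for $i\ne i'$, the entry $H_{ii'}$ has odd degree in rows $i$ and $i'$ and even degree in all other rows. Diagonal entries have even degree in every row. Each entry has mean zero, and variance at most $C\epsilon_t$ by (a). By \eqref{eq:mehler}, the only nonzero covariances between entries are, up to the symmetry of $H$, of the two types
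\[
|\E H(A_1)_{ii'}H(A_2)_{ii'}|\le C\epsilon_tq_iq_{i'}\quad(i\ne i'),\qquad
|\E H(A_1)_{ii}H(A_2)_{i'i'}|\le C\epsilon_t\|Q\|^2.
\]
Expanding the trace, we bound the left side of (d) by
\[
C\epsilon_t\sum_{i,i'}\Big\{q_iq_{i'}\big(|X_{ii}X_{i'i'}|+|X_{ii'}X_{i'i}|\big)+\|Q\|^2X_{ii'}^2\Big\}\le3C\epsilon_t\|Q\|_F^2\|X\|_F^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:noise}]
Put $x=S_j^{-1/2}R(Z-\mu_k)$, $e=n_j^{-1/2}U^\top g$ and $w=x-e$. Given $R$, the vectors $x$ and $w$ are centered Gaussian and independent of $W$. Their covariance matrices are $\Gamma=S_j^{-1/2}S_kS_j^{-1/2}$ and $\Omega=\Gamma+I/n_j$. Since $T_j/\kappa=(a+w)^\top(I+F)(a+w)$ and
\begin{equation}\label{eq:Nraw}
N_j=\log\det A-\psi+T_j/\kappa-d/n_j-\|a+x\|^2,
\end{equation}
we have $N_j=N_j^0+N_j^1+N_j^2$, where
\begin{equation}\label{eq:N}
\begin{aligned}
N_j^0&=\tr\{H_0(ww^\top-\Omega)\}-2x^\top e,\\
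N_j^1&=\tr\{H_1(ww^\top-\Omega)\}+\phi+n_j^{-1}\tr F+(\|e\|^2-d/n_j),\\
N_j^2&=\tr\{F(2aw^\top+aa^\top+\Gamma-I)\}-2a^\top e.
\end{aligned}
\end{equation}
Each of these eight terms has mean zero given $R$.

Let the subscripts $b$ and $b'$ refer to the projections $R_b$ and $R_{b'}$. Define
\[
Q=U_b^\top U_{b'},\qquad X_0=\E(x_bx_{b'}^\top\mid\bR),\qquad X=\E(w_bw_{b'}^\top\mid\bR)=X_0+Q/n_j.
\]
Then $Q=S_{j,b}^{-1/2}R_b\Sigma_jR_{b'}^\top S_{j,b'}^{-1/2}$, and $X_0$ is the same expression with $\Sigma_k$ as the middle factor. Put $\chi=\|Q\|_F^2+\|X_0\|_F^2$. By \eqref{eq:rule} and \eqref{eq:wick},
\begin{equation}\label{eq:chi}
\|\chi\|_{L^2}\le C\omega\quad(b\ne b'),\qquad\|\chi\|_{L^2}\le Cd\quad(b=b').
\end{equation}
Hence the average of $\E(\chi+\chi^2)$ over all $B^2$ pairs $(b,b')$ is at most $C\Lambda$.

We now bound the covariance, given $\bR$, between the values of a term at $b$ and at $b'$. For $\tr\{H_t(ww^\top-\Omega)\}$ it equals $2\E[\tr\{H_t(A_b)XH_t(A_{b'})X^\top\}\mid\bR]$, which is at most $C\epsilon_t\chi^2$ by Lemma~\ref{lm:two}(d). For $\phi$ and $n_j^{-1}\tr F$, Lemma~\ref{lm:two}(a)--(c) gives the bounds $C\epsilon_1\chi^2$ and $Cd\chi/n^3$. For $x^\top e$ and $\|e\|^2$, the covariances equal $\langle X_0,Q\rangle/n_j$ and $2\|Q\|_F^2/n_j^2$. Averaging over pairs gives
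\[
\E\big(\overline{N_j^0}\big)^2\le C\Lambda/n,\qquad\E\big(\overline{N_j^1}\big)^2\le Cd\Lambda/n^2.
\]
Finally, Lemma~\ref{lm:two}(a) and \eqref{eq:rule} give
\[
\E(N_j^2)^2\le\frac Cn\,\E\big\{\|a\|^2(1+\tr\Omega)+\|a\|^4+\|\Gamma-I\|_F^2\big\}\le\frac Cn\,d^2\Theta(1+\Theta).
\]
By Lemma~\ref{lm:drop}, $\E\big(\overline{N_j^2}\big)^2\le CdV/n$. Since $\Lambda/n=d^2\rho^2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:clt}]
Put $M=U(ww^\top-\Omega)U^\top$ and $y=Ux$, so that
\begin{equation}\label{eq:N0}
\overline{N_j^0}=-\tr\{(W-I)\overline M\}-2n_j^{-1/2}\,\overline y^\top g.
\end{equation}
With $\omega_j=d^2t_{j,k}\le C\omega$, we claim that
\begin{equation}\label{eq:conc}
\|\overline M\|_F^2=\frac{d(d+1)}B+\omega_j^2+o_P(\Lambda),\qquad
\|\overline y\|^2=\frac dB+\omega_j+o_P(\Lambda).
\end{equation}
We expand both squared norms as sums over pairs $(b,b')$. Note that $\zeta\to1$ in probability, and hence so do the eigenvalues of $\Gamma$ and $\Omega$. Moreover, $\omega=o(d)$ and $d^2\theta_*^2\le4\Lambda$, so (C3) implies
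\begin{equation}\label{eq:neg}
(\omega+\omega^2)/B=o(\Lambda),\qquad d^2/r_1^2=o(\Lambda).
\end{equation}

\emph{Step 1: the terms with $b=b'$.} It suffices to show that
\[
\overline{\|ww^\top-\Omega\|_F^2}=d(d+1)+o_P(d^2),\qquad\overline{\|x\|^2}=d+o_P(d^2).
\]
Along subsequences, we may assume that $B\to\infty$ or that $B$ is bounded. The summands have second moments $O(d^4)$. Their means are $\E\{(\tr\Omega)^2+\tr\Omega^2\}=\{1+o(1)\}d(d+1)$ and $\E\tr\Gamma=\{1+o(1)\}d$. If $B\to\infty$, Lemma~\ref{lm:drop} gives the result. If $B$ is bounded, then $d\to\infty$. The result then follows from $\|w\|^2/d\to1$ in probability, $\|ww^\top-\Omega\|_F^2=\|w\|^4+O_P(d)$ and $\|x\|^2=O_P(d)$.

\emph{Step 2: the means of the terms with $b\ne b'$.} If $B=1$, then \eqref{eq:conc} already follows from \eqref{eq:neg}. Otherwise, these terms contribute $1-1/B$ times the $U$-statistics in $R_1,\dots,R_B$ with kernels $h=\langle M_1,M_2\rangle$ and $h'=y_1^\top y_2$. Take $(b,b')=(1,2)$ in the previous proof. The Gaussian moment formulas give
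\[
\E(h\mid\bR)=\langle Q,X\rangle^2+\tr\{(QX^\top)^2\},\qquad\E(h'\mid\bR)=\langle Q,X_0\rangle.
\]
We have $\|Q\|\le1$. Also, $\|Q\|\to0$ in probability, by Lemma~\ref{lm:mom} applied to the matrix obtained by stacking $R_1$ and $R_2$. Hence $\E|\tr\{(QX^\top)^2\}|\le\E(\|Q\|^2\|X\|_F^2)=o(\omega)$.

Let $Y=\tau^{-2}\langle R_1\Sigma_jR_2^\top,R_1\Sigma_kR_2^\top\rangle$. Then
\[
|\langle Q,X_0\rangle-Y|\le(\zeta^2-1)\tau^{-2}\|R_1\Sigma_jR_2^\top\|_F\|R_1\Sigma_kR_2^\top\|_F,\qquad
\langle Q,X-X_0\rangle=\|Q\|_F^2/n_j.
\]
Both quantities are $o(\omega)$ in $L^2$, by \eqref{eq:rule} and \eqref{eq:chi}. The variable $Y$ has mean $\omega_j$. It is the sum of the entries of a $d\times d$ array, each with second moment at most $C/r_2^2$. Entries that share neither a row nor a column are independent, so $\Var Y\le Cd^3/r_2^2=o(\omega)$. Therefore
\[
\E h=\omega_j^2+o(\omega+\omega^2),\qquad\E h'=\omega_j+o(\omega).
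\]

\emph{Step 3: the variances of the $U$-statistics.} With $z=\tr(\Omega_1Q\Omega_2Q^\top)\le4\zeta^4\chi$, we have
\[
h=(w_1^\top Qw_2)^2-w_1^\top Q\Omega_2Q^\top w_1-w_2^\top Q^\top\Omega_1Qw_2+z.
\]
Thus $\E(|h|\mid\bR)\le\E(h\mid\bR)+4z\le C(\chi^2+\zeta^4\chi)$. Given $\bR$, $h$ is a Gaussian polynomial of degree four. Equivalence of moments and \eqref{eq:rule} yield $\E h^2\le C(\omega+\omega^2)^2$. Similarly, $\E(h'^2\mid\bR)\le C(\chi^2+\zeta^4\chi)$, so $\E h'^2\le C(\omega+\omega^2)$.

Given $\mathcal X$, the first $U$-statistic has mean $\E(h\mid\mathcal X)$ and variance at most $2\E(h^2\mid\mathcal X)/B$ \citep{H48}. By Lemma~\ref{lm:drop} with $2d$ rows, its total variance is at most $C(1/B+d/r_1)\E h^2$. This is $o(\Lambda^2)$ by \eqref{eq:neg} and $d=o(r_1)$.

For the second $U$-statistic, let
\[
\Psi=\E\big(\Sigma_j^{1/2}R^\top S_j^{-1}R\Sigma_k^{1/2}\big),\qquad y_0=\E(y\mid Z)=\Psi\Sigma_k^{-1/2}(Z-\mu_k).
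\]
Hoeffding's variance formula, applied given $Z$, bounds its total variance by
\begin{equation}\label{eq:U2}
\Var\|y_0\|^2+\frac4B\,\E(y_1^\top y_0)^2+\frac4{B^2}\,\E h'^2.
\end{equation}
We have $\|\Psi\|_F^2=\E\|y_0\|^2=\E h'\le C\omega$. For unit vectors $u$ and $u'$,
\[
|u^\top\Psi u'|\le\tau^{-1}\E\big(\zeta\|R\Sigma_j^{1/2}u\|\,\|R\Sigma_k^{1/2}u'\|\big)\le Cd/r_1.
\]
So the first term of \eqref{eq:U2} is at most $2\|\Psi\|^2\|\Psi\|_F^2\le C\omega d^2/r_1^2=o(\Lambda^2)$. Next,
\[
|y_1^\top y_0|\le\zeta\tau^{-1}\|R_1\Sigma_j^{1/2}y_0\|\,\|R_1(Z-\mu_k)\|.
\]
Integrating first over $R_1$ and then over $Z$ gives $\E(y_1^\top y_0)^2\le Cd^2\omega/r_1$. The second term is therefore at most $C\Lambda^2/r_1$. The third is $o(d^2/B^2)=o(\Lambda^2)$. Together with \eqref{eq:neg}, Steps 1--3 prove \eqref{eq:conc}.

\emph{Step 4: conclusion.} Given $(Z,\bR,g)$, the first term of \eqref{eq:N0} is an average of $m$ i.i.d.\ centered Gaussian quadratic forms, with variance $2\|\overline M\|_F^2$ and bounded kurtosis. Recall that $m\to\infty$ and $\sigma^2\asymp\Lambda/n$. By Lyapunov's theorem and \eqref{eq:conc}, its conditional characteristic function at $\pm u/(2\sigma)$ equals
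\[
\exp\left[-\frac{u^2}{4n_j\sigma^2}\left\{\frac{d(d+1)}B+\omega_j^2\right\}\right]+o_P(1).
\]
The leading term is deterministic and the error is bounded, so we may next integrate over $g$. The second term of \eqref{eq:N0} then contributes the factor
\[
\exp\left(-\frac{u^2\|\overline y\|^2}{2n_j\sigma^2}\right)=\exp\left\{-\frac{u^2}{2n_j\sigma^2}\Big(\frac dB+\omega_j\Big)\right\}+o_P(1).
\]
The two training samples are independent given $(Z,\bR)$. By \eqref{eq:v}, the product of these factors over $j\in\{k,l\}$ is $e^{-u^2/2}+o_P(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:T}]
The bound on $\E\|a_l\|^2$ follows from \eqref{eq:rule}. By \eqref{eq:Nraw}, $\mathcal E_j$ is the ensemble average of
\[
N_j+2a^\top x+(\|x\|^2-\tr\Gamma)-(\log\det A-\psi)+(\tr\Gamma-d\tau_k/\tau_j).
\]
We bound the second moment of the average of each term. For the first two terms, Lemmas~\ref{lm:noise} and~\ref{lm:drop} give $C(d^2\rho^2+V)$, since $\E(a^\top x)^2\le Cd\Theta$.

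The third and fourth terms are centered given $\bR$. Their conditional covariances between $b$ and $b'$ are $2\|X_0\|_F^2$ and, by Lemma~\ref{lm:two}, at most $C\|Q\|_F^2$. By \eqref{eq:chi}, they contribute at most $C(d/B+\omega)$.

The last term vanishes for $j=k$. For $j=l$, it equals
\[
\tau_l^{-1}\{\tr(R\Xi R^\top)-d\tr\Xi\}+\tau_l^{-1}\tr\{S_l^{-1}(\tau_lI-S_l)R\Xi R^\top\}.
\]
The first part has second moment $2d\|\Xi\|_F^2/\tau_l^2\le C\omega$. Since $\E\|S_l-\tau_lI\|_F^2=d(d+1)\tr\Sigma_l^2$, H\"older's inequality, \eqref{eq:rule} and \eqref{eq:wick} bound the second moment of the other part by $C\omega d\Theta$. Altogether,
\[
\E\mathcal E_j^2\le C\big(d^2\rho^2+d/B+\omega+V+\omega d\Theta\big).
\]
Now $n\eta=\sqrt{d/B}+\sqrt\omega+\omega$. Since $d\le n$, the first three terms in the bracket have sum at most $2n^2\eta^2$. Since $r_2\le r_1^2$, we also have $1/B+d/r_1+\omega\le n\eta$. The last two terms therefore have sum at most $n^2\eta\Theta(1+\Theta)$.
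\end{proof}

\end{document}
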